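\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=0.1em,topsep=0.3em}
\setlist[itemize]{itemsep=0.1em,topsep=0.3em}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\load}{load}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mkc}{\ensuremath{\gamma\mathrm{MkC}}}

\title{True Approximations for $k$-Center with\\ Constantly Many Covering and Packing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Colorful $k$-Center and its lottery version require that enough members of each group are close to a center. Many facilities also harm those who live near them, and fairness then calls for packing constraints, which limit how many members of each group are close to a center. We study true approximations for $k$-Center with constantly many constraints of both kinds: the number of centers and all bounds are respected, and only the radii are relaxed.

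For $n$-point metrics with one radius for covering and one for packing, we give a zero-error randomized algorithm with expected polynomial running time that enlarges the first radius by a constant factor and shrinks the second by a factor $O(\log n)$. The same guarantee holds for lotteries in which every point has its own minimum probability of service and maximum probability of exposure. A factor $o(\log n)$ would improve on R\"acke's ratio for Minimum Bisection, and a constant factor is impossible under the Small Set Expansion Hypothesis. Our main tool is a list of trees that represents the weights of all neighborhoods in a metric, with a logarithmic loss in the radius and no loss in the weight.

We also classify the case in which every constraint has its own radius. For each fixed ordering of the radii, the problem has a constant-factor approximation, or has an $O(\log n)$-approximation and is at least as hard as Minimum Bisection, or is NP-hard to approximate within $n^{1/2-\varepsilon}$.
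\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X,d)$ be a metric space with $n\geq 2$ points, several of which may share a location. We write $B(u,r)=\{v\in X: d(u,v)\leq r\}$ and $B(C,r)=\bigcup_{c\in C}B(c,r)$. The $k$-Center problem asks for a set $C$ of at most $k$ centers with $B(C,r)=X$, for the least possible $r$. Its variants restrict either the set $C$ or the set $B(C,r)$ of points that are reached. For down-closed restrictions on $C$ and a single covering requirement, Chakrabarty and Negahbani~\cite{CN} gave a general theory. This paper is about restrictions on $B(C,r)$.

Work in this direction has concentrated on lower bounds. In Colorful $k$-Center, due to Bandyapadhyay et al.~\cite{BIPV}, each of $\gamma$ groups must have a prescribed number of members in $B(C,r)$. In the lottery model of Harris et al.~\cite{HPST}, each point must lie in $B(C,r)$ with a prescribed probability. The first algorithms for these models in general metrics violated some of the constraints. Anegg, Angelidakis, Kurpisz, and Zenklusen~\cite{AAKZ} obtained true $4$-approximations for both models, and for their combination, when $\gamma$ is constant. Jia, Sheth, and Svensson~\cite{JSS} obtained a $3$-approximation for Colorful $k$-Center with constant $\gamma$. Later work added knapsack and linear matroid constraints on the centers~\cite{AVZ}, and radii that depend on the point~\cite{BCCN,CS}.

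All these models treat being close to a center as a benefit. A waste station or an airfield also burdens its neighbors, and the siting of such facilities is a classical subject in location theory (see~\cite{CD}). A fair solution should then serve enough members of each group and expose only a limited number of them. This leads us to the following problem.

\begin{definition}[$\gamma$-Mixed $k$-Center (\mkc)]\label{def:mixed}
An instance consists of $(X,d)$, an integer $k\in[n]$, and $\gamma$ constraints. Constraint $\ell\in[\gamma]$ has a color class $X_\ell\subseteq X$, a radius $r_\ell\geq 0$, and a bound $m_\ell\in\mathbb{Z}_{\geq 0}$. It is either a \emph{covering} or a \emph{packing} constraint. For $\alpha,\beta\geq 1$, an \emph{$(\alpha,\beta)$-solution} is a set $C\subseteq X$ with $|C|\leq k$ and
\begin{align*}
|B(C,\alpha r_\ell)\cap X_\ell| &\geq m_\ell &&\text{for every covering constraint $\ell$},\\
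|B(C,r_\ell/\beta)\cap X_\ell| &\leq m_\ell &&\text{for every packing constraint $\ell$}.
\end{align*}
An \emph{$(\alpha,\beta)$-approximation} returns an $(\alpha,\beta)$-solution or correctly reports that there is no $(1,1)$-solution.
\end{definition}

Color classes may overlap. We assume that there is at least one covering constraint, since otherwise $C=\emptyset$ is a solution. Our interest is in constant $\gamma$, because covering constraints alone are inapproximable when their number is unbounded~\cite{AAKZ}.

Packing constraints change the nature of the problem. Algorithms for covering constraints spread the centers out, so that their contributions add up. Under a packing constraint with a large radius, a good solution may have to crowd its centers together, so that they expose the same people. Already choosing $k$ sites whose neighborhood has minimum weight is the Minimum $k$-Union problem, for which only polynomial approximation ratios are known~\cite{CDM}. We therefore ask:
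\begin{center}
\emph{Can covering and packing constraints be met exactly if only the radii are relaxed?}
\end{center}
We answer this question for every fixed number of constraints and every ordering of their radii. We are not aware of earlier approximation results for \mkc{} with packing constraints.

Our algorithms also apply to the following lottery model, which adds individual limits on exposure to the model of~\cite{AAKZ,HPST}.

\begin{definition}[Fair \mkc]\label{def:fair}
An instance consists of a \mkc{} instance, radii $r^+,r^-\geq 0$, and vectors $p^+,p^-\in[0,1]^X$. An \emph{$(\alpha,\beta)$-lottery} is a distribution over $(\alpha,\beta)$-solutions $C$ such that
\[
\Pr[u\in B(C,\alpha r^+)]\geq p^+(u)
\quad\text{and}\quad
\Pr[u\in B(C,r^-/\beta)]\leq p^-(u)\qquad\forall u\in X .
\]
An $(\alpha,\beta)$-approximation returns an explicit $(\alpha,\beta)$-lottery or correctly reports that there is no $(1,1)$-lottery.
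\end{definition}

\subsection{Our results}

Let $r$ be the smallest radius of a covering constraint. A constraint is \emph{long} if its radius exceeds $r$, and \emph{short} otherwise. An instance has
\begin{itemize}
\item \emph{type I} if no packing constraint is long,
\item \emph{type II} if long constraints exist and all of them are packing constraints with the same radius,
\item \emph{type III} otherwise.
\end{itemize}
The basic model, with one radius for service and one for exposure, always has type I or II.

We call an algorithm \emph{efficient} if it is always correct and has expected running time $\poly(L)\cdot n^{O(\gamma)}$, where $L$ is the encoding length of its input. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an efficient $(24\gamma,\,O(\gamma^2\log n))$-approximation for \mkc{} instances of type II.
\end{theorem}

Type I is easier, and the packing radii need not be relaxed there. (For covering constraints alone with a single radius, the ratios of~\cite{AAKZ,JSS} are better than ours.)

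\begin{theorem}\label{thm:short}
There is an efficient $(O(\gamma^2),1)$-approximation for \mkc{} instances of type I.
\end{theorem}

The type of a Fair \mkc{} instance is defined by counting $r^+$ as the radius of one more covering constraint and $r^-$ as the radius of one more packing constraint.

\begin{theorem}\label{thm:fair}
Fair \mkc{} has an efficient $(O(\gamma^2),1)$-approximation for type I and an efficient $(O(\gamma),O(\gamma^2\log n))$-approximation for type II.
\end{theorem}

Two hardness results complete the picture. The \emph{pattern} of an instance records the number of constraints, the kind of each, and the order of their radii, including ties. The pattern determines the type.

\begin{theorem}\label{thm:bisection}
Fix a pattern of type II. Let $\alpha(n)$ and $\beta(n)\leq\sqrt n$ be nondecreasing positive integer functions computable in time $\poly(n)$. A polynomial-time $(\alpha(n),\beta(n))$-approximation for this pattern yields a polynomial-time $\beta(N^6)$-approximation for Minimum Bisection on graphs with $N$ vertices.
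\end{theorem}

Thus Theorem~\ref{thm:main} implies R\"acke's ratio $O(\log N)$ for Minimum Bisection~\cite{Racke}, which to our knowledge is still the best, and $\beta=o(\log n)$ would improve on it. Moreover, Minimum Bisection has no polynomial-time constant-factor approximation under the Small Set Expansion Hypothesis, unless $\mathrm{P}=\mathrm{NP}$~\cite{RST}. The same assumptions therefore exclude a constant $\beta$.

\begin{theorem}\label{thm:three}
Fix a pattern of type III and $\varepsilon\in(0,\frac12)$. It is NP-hard to distinguish instances with this pattern that have a $(1,1)$-solution from those that have no $(n^{1/2-\varepsilon},n^{1/2-\varepsilon})$-solution.
\end{theorem}

The tool behind Theorem~\ref{thm:main} also applies to Minimum $k$-Union, where a logarithmic loss in the radius removes all loss in the objective.

\begin{corollary}\label{cor:union}
Given $(X,d)$, sites $S\subseteq X$, weights $a\in\mathbb{Q}_{\geq0}^X$, a radius $\rho>0$, and $k\leq|S|$, one can find in expected polynomial time a set $C\subseteq S$ with $|C|=k$ such that, for some $\beta=O(\log n)$,
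\[
a(B(C,\rho/\beta))\leq\min\{a(B(Z,\rho)) : Z\subseteq S,\ |Z|=k\}.
\]
\end{corollary}

\subsection{Outline of the techniques and organization}

Our main technical contribution, in Section~\ref{sec:trees}, is a list of trees that certify packing constraints. Each tree gives upper bounds on the weight of $B(C,\rho/\beta)$ that can be optimized by dynamic programming. For every set $Z$, some tree gives a bound that is at most the weight of $B(Z,\rho)$.

The starting point is R\"acke's observation~\cite{Racke} (see also~\cite{AF}) that, by duality, trees that preserve cuts can be obtained from the distance-preserving trees of Fakcharoenphol, Rao, and Talwar~\cite{FRT}. His theorem does not apply directly. A point is counted once, however many centers are near it, so we face vertex cuts rather than edge cuts, and a tree cannot in general approximate vertex cuts within a subpolynomial factor~\cite{RSS}. We also cannot afford any loss in the weight.

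We address both issues by combining two decompositions. The first is a partition of $(X,d)$ into parts of small diameter such that a small ball meets few parts, as in sparse partitions~\cite{AP}. It certifies that most points in a ring around $Z$ are no longer exposed at the smaller radius, and this creates slack. The second is a hierarchy in a dual metric, whose error is paid from this slack. The key step is to stop the hierarchy at a separate level inside each part of the first partition. Stopping early enough keeps small balls from being shattered, and stopping late enough keeps the error within the slack. In this way the logarithmic losses of the two decompositions add up instead of multiplying.

Section~\ref{sec:algorithm} combines these trees with a reduction of the covering constraints to laminar families. Both lists are generated by the ellipsoid method, in the spirit of round-or-cut~\cite{CFLP,CN,AAKZ}. Section~\ref{sec:lottery} treats lotteries with the duality argument of~\cite{AAKZ}, and Section~\ref{sec:hardness} proves the hardness results. Two technical lemmas are proved in Appendix~\ref{app:technical}.

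\section{Trees that certify packing constraints}\label{sec:trees}

For later use with lotteries, we work with weights $a_1,\dots,a_\gamma\in\mathbb{Q}_{\geq0}^X$ in place of color classes. Throughout the paper, all but at most two of these vectors are $\{0,1\}$-valued. This assumption only affects running times. We use the ellipsoid method in the following form.

\begin{theorem}[{\cite[Sections~6.4 and~6.5]{GLS}}]\label{thm:ellipsoid}
Consider a finite system of rational linear inequalities in $N$ variables, each of encoding length at most $\varphi$. Suppose that every point queried by the ellipsoid method is answered with an inequality of the system that it violates. Then the method stops after $\poly(N,\varphi)$ queries and $\poly(N,\varphi)$ time of its own, and the answers alone form an infeasible system.
\end{theorem}

Fix a radius $\rho>0$ and set
\[
J=\lceil\log_2 n\rceil,\qquad
\eta=\frac{1}{24000\,\gamma J},\qquad
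\beta_0=\frac{8}{\eta},\qquad
\Lambda=\frac{\rho}{8},\qquad
s=\eta\Lambda=\frac{\rho}{\beta_0}.
\]
Thus $\beta_0=O(\gamma\log n)$. We have not optimized constants.

\begin{definition}[Exposure tree]\label{def:tree}
An \emph{exposure tree} is a rooted tree $T$ with at most $2n$ nodes whose leaves are the parts of a partition of $X$ into sets of diameter at most $\Lambda$. Every node $t$ has an \emph{anchor} $c(t)\in X$, and every leaf contains its anchor.

For $u\in X$, let $F_u$ be the leaf containing $u$, and let $T_u$ be the smallest subtree containing all leaves that meet $B(u,s)$. The point $u$ is \emph{split} if $B(u,s)$ meets at least two leaves.
\end{definition}

A labeling $z\in\{0,1\}^{V(T)}$ is \emph{valid} for $C\subseteq X$ if $z(F)=1$ for every leaf $F$ that meets $C$. For such a labeling, define
\[
e_u(C,z)=
\begin{cases}
\one[F_u\cap C\neq\emptyset] & \text{if $u$ is not split},\\[0.3em]
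z(F_u)+\sum_{tt'\in E(T_u)}|z(t)-z(t')| & \text{if $u$ is split}.
\end{cases}
\]

\begin{observation}\label{obs:sound}
If $z$ is valid for $C$, then $a(B(C,s))\leq\sum_{u\in X}a(u)e_u(C,z)$ for all $a\in\mathbb{R}_{\geq0}^X$.
\end{observation}
\begin{proof}
Let $u\in B(C,s)$, and let $F$ be a leaf containing a point of $C\cap B(u,s)$. If $u$ is not split, then $F=F_u$. Otherwise $z(F)=1$, so either $z(F_u)=1$ or the label changes on the path from $F_u$ to $F$, which lies in $T_u$. In all cases $e_u(C,z)\geq1$.
\end{proof}

The goal of this section is a converse at the larger radius $\rho$.

\begin{theorem}\label{thm:trees}
One can efficiently compute a list of exposure trees such that, for every $Z\subseteq X$, there are a tree in the list and a labeling $z$ valid for $Z$ with
\[
\sum_{u\in X}a_\ell(u)\,e_u(Z,z)\leq a_\ell(B(Z,\rho))\qquad\forall\ell\in[\gamma].
\]
\end{theorem}

\subsection{A linear relaxation}

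Let $\mathcal{K}$ be the polyhedral cone of all pairs $(D,x)$ such that $D$ is a pseudometric on $X$, $x\in\mathbb{R}_{\geq0}^X$, and
\begin{equation}\label{eq:cone}
D(v,v')\leq\eta\,x(u)\qquad\text{for all $u,v,v'\in X$ with $d(v,v')\leq s$ and $d(u,v)\leq2\Lambda$}.
\end{equation}
One should think of $x(u)$ as the slack available at $u$, and of $D(v,v')$ as the probability that $v$ and $v'$ receive different labels. The error that a tree $T$ makes at $u$ is measured by
\[
\load_u(T;D,x)=\one[u\text{ is split}]\cdot x(u)+\sum_{tt'\in E(T_u)}D(c(t),c(t')).
\]
This is linear in $(D,x)$, with integer coefficients of size at most $2n$.

For $Z\subseteq X$, define the \emph{ring} $Y_Z=B(Z,\rho)\setminus B(Z,\Lambda)$, and let $x_Z$ be its characteristic vector. Draw $\theta$ uniformly from $[4\Lambda,5\Lambda]$, and let $D_Z(v,v')$ be the probability that exactly one of $v,v'$ lies in $B(Z,\theta)$.

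\begin{lemma}\label{lem:ring}
We have $(D_Z,x_Z)\in\mathcal{K}$. Moreover, for every exposure tree $T$ and every $\theta\in[4\Lambda,5\Lambda]$, there are a labeling $z_\theta$ valid for $Z$ and integers $b_u(\theta)\geq0$ such that
\[
e_u(Z,z_\theta)\leq\one[u\in B(Z,\Lambda)]+b_u(\theta)
\quad\text{and}\quad
\E_\theta[b_u(\theta)]=\load_u(T;D_Z,x_Z)\qquad\forall u\in X.
\]
\end{lemma}
\begin{proof}
As an average of cut metrics, $D_Z$ is a pseudometric. Let $u,v,v'$ be as in~\eqref{eq:cone}, with $D_Z(v,v')>0$. Since $|d(v,Z)-d(v',Z)|\leq s$, we have $D_Z(v,v')\leq s/\Lambda=\eta$ and $4\Lambda-s\leq d(v,Z)\leq5\Lambda+s$. Hence $2\Lambda-s\leq d(u,Z)\leq7\Lambda+s$. As $s<\Lambda$, this gives $x_Z(u)=1$, and~\eqref{eq:cone} holds.

Set $z_\theta(t)=\one[c(t)\in B(Z,\theta)]$ and
\[
b_u(\theta)=\one[u\text{ is split}]\cdot x_Z(u)+\sum_{tt'\in E(T_u)}|z_\theta(t)-z_\theta(t')|.
\]
The expectation of $b_u(\theta)$ is as claimed. A leaf that meets $Z$ is contained in $B(Z,\Lambda)$. So $z_\theta$ is valid, and the bound on $e_u$ holds when $u$ is not split. If $u$ is split and $z_\theta(F_u)=1$, then $d(u,Z)\leq6\Lambda$, and so $u\in B(Z,\Lambda)\cup Y_Z$. This gives the bound for split points.
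\end{proof}

It remains to find trees whose load is small compared with the weight of the ring.

\subsection{A random tree for each point of the relaxation}

We need random partitions for which we can bound the expected \emph{number} of parts meeting a small ball. A bound on the probability that the ball is cut would not be enough. We write $B_D$ for balls in a pseudometric $D$.

\begin{lemma}\label{lem:partition}
Given a rational pseudometric $D$ on $X$ and $\Delta>0$, one can sample in expected polynomial time a partition of $X$ into parts of $D$-diameter at most $\Delta$ such that, for all $u\in X$ and $0\leq\delta\leq\Delta/(16J)$,
\[
\E\big[\text{number of parts meeting }B_D(u,\delta)\big]\leq1+\frac{32\,\delta}{\Delta}\ln\frac{|B_D(u,\Delta)|}{|B_D(u,\Delta/8)|}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:technical}. The next lemma is the core of our approach.

\begin{lemma}\label{lem:randomtree}
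Given a rational point $(D,x)\in\mathcal{K}$, one can sample in expected polynomial time an exposure tree $T$ with $\E[\load_u(T;D,x)]\leq x(u)/(6\gamma)$ for all $u\in X$.
\end{lemma}
\begin{proof}
\emph{Construction.} Choose integers $i_0\leq i_1$, polynomially bounded in the input length, such that $2^{i_0}$ is smaller than every positive value of $D$ and $\eta2^{i_1}\geq\max D$. The integers in $[i_0,i_1]$ are the \emph{levels}. For $u\in X$, set
\[
\delta(u)=\max\{D(u,v):v\in B(u,s)\},
\]
and let $i(u)$ be the smallest level $i$ with $\delta(u)\leq\eta2^i$.

Use Lemma~\ref{lem:partition} to sample the following partitions independently: a partition $\mathcal{P}$ for the metric $d$ with $\Delta=\Lambda$, and, for each level $i<i_1$, a partition $\mathcal{Q}_i$ for $D$ with $\Delta=2^i$. Put $\mathcal{Q}_{i_1}=\{X\}$, and let $\mathcal{R}_i$ be the common refinement of $\mathcal{Q}_i,\dots,\mathcal{Q}_{i_1}$. The \emph{stopping level} of a part $P\in\mathcal{P}$ is
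\[
i(P)=\max\{i(v):B(v,s)\cap P\neq\emptyset\}.
\]

The inner nodes of $T$ are the pairs $(i,A)$ with $A\in\mathcal{R}_i$. For $i<i_1$, the parent of $(i,A)$ is the node $(i+1,A')$ with $A\subseteq A'$. The leaves are the nonempty sets $P\cap A$ with $P\in\mathcal{P}$ and $A\in\mathcal{R}_{i(P)}$, and the parent of such a leaf is $(i(P),A)$. Each node is anchored at an arbitrary point of its set. The leaves partition $X$ and have $d$-diameter at most $\Lambda$.

Finally, delete the inner nodes that have none of these leaves below them, and bypass the inner nodes with only one child. Fewer than $2n$ nodes remain. By the triangle inequality for $D$, this step increases no load, so we analyze the tree before it.

\smallskip
\emph{The load of a point.} Call $D(c(t),c(t'))$ the length of the edge $tt'$. An edge between a node of level $i$ and one of its children has length at most $2^i$, and has length $0$ if $i=i_0$.

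Fix $u\in X$. Let $\mu$, $\kappa$, and $\nu_i$ be the numbers of leaves, of parts of $\mathcal{P}$, and of parts of $\mathcal{R}_i$, respectively, that meet $B(u,s)$. Every part $P$ meeting $B(u,s)$ has $i(P)\geq i(u)$, and $\nu_i$ is nonincreasing in $i$. Therefore
\begin{equation}\label{eq:leaves}
\mu\leq\kappa\cdot\nu_{i(u)}.
\end{equation}

Let $I\geq i(u)$ be the largest stopping level of a part meeting $B(u,s)$. Then $I=i(v)$ for some $v$ with $d(u,v)\leq\Lambda+2s\leq2\Lambda$, and~\eqref{eq:cone} gives $\delta(v)\leq\eta x(u)$. If $I>i_0$, the minimality of $i(v)$ yields $2^I<2\delta(v)/\eta\leq2x(u)$. In that case the path from any of the $\mu$ leaves to its ancestor at level $I$ has length at most $2^{I+1}\leq4x(u)$. If $I=i_0$, this path has length $0$.

Every edge of $T_u$ outside these paths joins a node of some level $i\geq I$ to its parent. That node is an ancestor of some, but not all, of the $\mu$ leaves. So there are at most $\nu_i$ such edges for level $i$, and none if $\nu_i=1$. Their number is thus at most $2(\nu_i-1)$, and each has length at most $2^{i+1}$. The load is $0$ if $\mu=1$, and $1+4\mu\leq9(\mu-1)$ if $\mu\geq2$. Altogether,
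\begin{equation}\label{eq:load}
\load_u(T;D,x)\leq9(\mu-1)\,x(u)+\sum_{i\geq i(u)}2^{i+2}(\nu_i-1).
\end{equation}

\emph{Expectations.} For levels $j\geq i(u)$, set
\[
g_j=\ln\frac{|B_D(u,2^j)|}{|B_D(u,2^{j-3})|}
\qquad\text{and}\qquad
\varepsilon_j=32\,\delta(u)\,2^{-j}g_j.
\]
By telescoping, $\sum_jg_j\leq3\ln n$. Since $\delta(u)\leq\eta2^j$, it follows that $\sum_j\varepsilon_j\leq96\eta\ln n$.

We have $B(u,s)\subseteq B_D(u,\delta(u))$ and $\eta\leq1/(16J)$. Hence, by Lemma~\ref{lem:partition}, the ball $B(u,s)$ meets at most $1+\varepsilon_j$ parts of $\mathcal{Q}_j$ in expectation, and $\E[\kappa]\leq1+32\eta\ln n$. The number $\nu_i$ is at most the product over $j\geq i$ of the numbers of parts of $\mathcal{Q}_j$ meeting $B(u,s)$. The level $i(u)$ is not random, so independence and~\eqref{eq:leaves} give
\[
\E[\nu_i]\leq\exp\Big(\sum_{j\geq i}\varepsilon_j\Big)\quad\text{for }i\geq i(u),
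\qquad\text{and}\qquad
\E[\mu]\leq\exp(128\eta\ln n).
\]
All exponents are at most $1$, and $e^y-1\leq2y$ on $[0,1]$. So the first term of~\eqref{eq:load} has expectation at most $2304\,\eta\,x(u)\ln n$. The second has expectation at most
\[
\sum_{i\geq i(u)}2^{i+3}\sum_{j\geq i}\varepsilon_j
\leq\sum_{j\geq i(u)}2^{j+4}\varepsilon_j
=512\,\delta(u)\sum_{j\geq i(u)}g_j
\leq1536\,\eta\,x(u)\ln n,
\]
where we used $\delta(u)\leq\eta x(u)$, from~\eqref{eq:cone}. The total is at most $4000\,\eta J\,x(u)=x(u)/(6\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trees}}

We may ignore weights $a_\ell$ that are identically zero. Let $a_\ell^{\min}$ be the smallest positive entry of $a_\ell$. A \emph{guess} is a vector $(W_\ell)_\ell$ with $W_\ell=2^{j_\ell}a_\ell^{\min}\leq2a_\ell(X)$ for integers $j_\ell\geq0$. There are at most $\poly(L)\cdot n^{O(\gamma)}$ guesses. For each of them, put $w=\frac1\gamma\sum_\ell a_\ell/W_\ell$ and consider the system
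\begin{equation}\label{eq:system}
\begin{gathered}
(D,x)\in\mathcal{K},\qquad\sum_{u\in X}w(u)x(u)\leq1,\\
\sum_{u\in X}w(u)\load_u(T;D,x)\geq\frac1{2\gamma}\quad\text{for every exposure tree $T$}.
\end{gathered}
\end{equation}

We can find a violated inequality for any rational point $(D,x)$. First we check the polynomially many inequalities of the first line. If they hold, then by Markov's inequality a tree from Lemma~\ref{lem:randomtree} gives a violated inequality with probability at least $2/3$, and we sample until this happens. By Theorem~\ref{thm:ellipsoid}, we obtain polynomially many trees whose inequalities, together with the first line, are infeasible. Our list consists of these trees, over all guesses.

Now fix $Z\subseteq X$, and take the guess in which each $W_\ell$ is as small as possible subject to $W_\ell\geq a_\ell(Y_Z)$. By Lemma~\ref{lem:ring}, the point $(D_Z,x_Z)$ satisfies the first line of~\eqref{eq:system}. It therefore violates the inequality of some tree $T$ in the list. For this tree, there is a value of $\theta$ with $\sum_uw(u)b_u(\theta)<1/(2\gamma)$, and hence
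\[
\sum_{u\in X}a_\ell(u)b_u(\theta)<\frac{W_\ell}{2}\qquad\text{for all }\ell.
\]
If $a_\ell(Y_Z)>0$, then $W_\ell/2\leq a_\ell(Y_Z)$. If $a_\ell(Y_Z)=0$, then $W_\ell=a_\ell^{\min}$, and the left-hand side vanishes because the $b_u(\theta)$ are nonnegative integers. In both cases, Lemma~\ref{lem:ring} gives
\[
\sum_{u\in X}a_\ell(u)e_u(Z,z_\theta)\leq a_\ell(B(Z,\Lambda))+a_\ell(Y_Z)=a_\ell(B(Z,\rho)).
\]
This proves the theorem.\qed

\section{Approximations for types I and II with running time $n^{O(\gamma)}$}\label{sec:algorithm}

We first bring the covering constraints into a form that can be attached to an exposure tree. We then handle all constraints in one dynamic program.

\subsection{Laminar families for the covering constraints}

The next lemma combines the greedy filtering of~\cite{HPST} with the ellipsoid method, as in~\cite{CN}, separately for each color. Arranging well-separated radii in a forest goes back to Bajpai et al.~\cite{BCCN}. For a single radius, a related partition that works for all solutions, with loss $O(2^\gamma)$, is given in~\cite{AVZ}.

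\begin{lemma}\label{lem:laminar}
Consider at most $\gamma$ weights $a_\ell$ with radii $R_\ell\geq0$, such that $R_\ell<R_{\ell'}$ implies $(2\gamma+2)R_\ell\leq R_{\ell'}$. One can efficiently compute a list of laminar families $\mathcal{A}\subseteq2^X$, each with a set $A_\ell(u)\in\mathcal{A}$ for every $\ell$ and $u\in X$, such that:
\begin{enumerate}
\item\label{it:near} $A_\ell(u)\subseteq B(u,8\gamma R_\ell)$ always holds.
\item\label{it:hit} For every $Z\subseteq X$, some member of the list satisfies, for all $\ell$,
\[
\sum_{u\in X}a_\ell(u)\one[A_\ell(u)\cap Z\neq\emptyset]\geq a_\ell(B(Z,R_\ell)).
\]
\item\label{it:flat} If all radii equal $R$, then each $\mathcal{A}$ consists of disjoint sets of diameter at most $4\gamma R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $\pi\colon X\to X$ an \emph{$\ell$-net} if $d(u,\pi(u))\leq4\gamma R_\ell$ for all $u$, and distinct points of $\pi(X)$ are more than $4\gamma R_\ell$ apart. Consider the following system in $x\in\mathbb{R}^X$:
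\[
\sum_{u\in X}a_\ell(u)\big(x(\pi(u))-x(u)\big)\leq-1\qquad\text{for every $\ell$-net $\pi$}.
\]
Given $x$, repeatedly pick an unassigned point of largest $x$-value and assign to it all unassigned points within distance $4\gamma R_\ell$. This yields an $\ell$-net with $x(\pi(u))\geq x(u)$ for all $u$, and thus a violated inequality. Theorem~\ref{thm:ellipsoid} gives a set $\Pi_\ell$ of $\ell$-nets whose inequalities are infeasible, with $|\Pi_\ell|$ polynomial in the encoding length of $a_\ell$. For every $Y\subseteq X$, some $\pi\in\Pi_\ell$ then satisfies
\begin{equation}\label{eq:net}
a_\ell(\pi^{-1}(Y))\geq a_\ell(Y),
\end{equation}
since otherwise a large multiple of the characteristic vector of $Y$ would be feasible.

The list has one member for each choice of $\pi_\ell\in\Pi_\ell$ for all $\ell$. Fix a choice, and call $B(v,R_\ell)$, for $v\in\pi_\ell(X)$, a \emph{net ball} of color $\ell$. For each radius $R$ that occurs, an \emph{$R$-cluster} is the union of a connected component of the intersection graph of the net balls of radius at most $R$. The clusters form a laminar family $\mathcal{A}$.

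We show by induction that $R$-clusters have diameter at most $4\gamma R$. Call the clusters of the next smaller radius, if there is one, \emph{small}. They are disjoint and have diameter at most $2\gamma R/(\gamma+1)\leq 2R$. Any two points of an $R$-cluster are joined by a chain of distinct members, each a net ball of radius $R$ or a small cluster, in which consecutive members intersect. No two small clusters are consecutive. Hence successive net balls of the chain have centers at most $4R$ apart. Among $\gamma+1$ successive net balls, two would have the same color and centers at most $4\gamma R$ apart, which is impossible. So the chain has at most $\gamma$ net balls and at most $\gamma+1$ small clusters, and their diameters sum to at most $4\gamma R$.

Let $A_\ell(u)$ be the $R_\ell$-cluster containing $\pi_\ell(u)$. Properties~\ref{it:near} and~\ref{it:flat} follow from the diameter bound. For~\ref{it:hit}, choose each $\pi_\ell$ to satisfy~\eqref{eq:net} for $Y=B(Z,R_\ell)$. If $\pi_\ell(u)\in Y$, then $Z$ meets $B(\pi_\ell(u),R_\ell)\subseteq A_\ell(u)$.
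\end{proof}

\subsection{Reduction to dynamic programming}

\begin{definition}[Tree program]
A \emph{tree program} is a rooted tree with $\poly(n)$ nodes in which some leaves, the \emph{sites}, are distinct points of $X$, and some nodes are \emph{marked}. For a set $C$ of sites, let $y_C(t)\in\{0,1\}$ indicate whether the subtree rooted at $t$ contains a site of $C$. A \emph{configuration} is a pair $(C,z)$, where $z$ is a $\{0,1\}$-labeling of the nodes with $z(t)\geq y_C(t)$ for all marked $t$.

A function of $(C,z)$ is \emph{local} if it is given as a sum over the nodes $t$ of terms that depend only on $y_C(t)$, on $z(t)$, and on the label of the parent of $t$.
\end{definition}

For example, $|C|$ is local. The following lemma is proved in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:dp}
Consider a tree program with $O(\gamma)$ local functions that have nonnegative integer terms and values at most $2n^2$, each with a lower and an upper bound. In time $\poly(L)\cdot n^{O(\gamma)}$, one can maximize a further, rational local function over the configurations that obey these bounds, or decide that there are none.
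\end{lemma}

The next theorem contains everything that our algorithms need. Its list depends neither on $k$ nor on the bounds $m_\ell$.

\begin{theorem}\label{thm:reduction}
Consider $\gamma$ covering and packing constraints with weights $a_\ell$ and radii $r_\ell$, of type I or II. Let $(\alpha,\beta)=(48\gamma(\gamma+1),1)$ for type I and $(\alpha,\beta)=(24\gamma,48\gamma\beta_0)$ for type II. One can efficiently compute a list of tree programs, each with local functions $f_1,\dots,f_\gamma$, such that:
\begin{enumerate}
\item\label{it:sound} Every configuration $(C,z)$ of every program satisfies $a_\ell(B(C,\alpha r_\ell))\geq f_\ell(C,z)$ for all covering constraints, and $a_\ell(B(C,r_\ell/\beta))\leq f_\ell(C,z)$ for all packing constraints.
\item\label{it:complete} For every $Z\subseteq X$, some program has a configuration $(C,z)$ with $C\subseteq Z$ such that $f_\ell(C,z)\geq a_\ell(B(Z,r_\ell))$ for all covering constraints, and $f_\ell(C,z)\leq a_\ell(B(Z,r_\ell))$ for all packing constraints.
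\item\label{it:small} If $a_\ell$ is $\{0,1\}$-valued, then $f_\ell$ has nonnegative integer terms and values at most $2n^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a covering constraint with $r_\ell=0$, put $R_\ell=0$. For the other covering constraints, obtain $R_\ell$ by rounding $3r_\ell$ up to the form $R^*(2\gamma+2)^j$ with $j\in\mathbb{Z}_{\geq0}$, where $R^*$ is the smallest of their values $3r_\ell$. Then $3r_\ell\leq R_\ell\leq6(\gamma+1)r_\ell$. For type II, all covering radii equal $r$, so $R_\ell=3r$. In both cases $8\gamma R_\ell\leq\alpha r_\ell$. Apply Lemma~\ref{lem:laminar} to the covering constraints, and for each member $\mathcal{A}$ of the resulting list define
\begin{align}
f_\ell(C,z)&=\sum_{u\in X}a_\ell(u)\one[A_\ell(u)\cap C\neq\emptyset]&&\text{for covering constraints},\label{eq:fcover}\\
f_\ell(C,z)&=\sum_{c\in C}a_\ell(B(c,r_\ell))&&\text{for short packing constraints}.\label{eq:fshort}
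\end{align}
These functions satisfy the inequalities in~\ref{it:sound}, even with $\beta=1$.

Given $Z$, let $Z'\subseteq Z$ be a maximal subset with pairwise distances greater than $2r$. For a covering constraint, $r\leq r_\ell$ gives $B(Z,r_\ell)\subseteq B(Z',R_\ell)$. For a short packing constraint, the balls $B(c,r_\ell)$ with $c\in Z'$ are disjoint subsets of $B(Z,r_\ell)$. Take the family $\mathcal{A}$ that Lemma~\ref{lem:laminar}\ref{it:hit} provides for $Z'$. Then
\[
C_Z=Z'\cap\textstyle\bigcup_{A\in\mathcal{A}}A
\]
satisfies the inequalities in~\ref{it:complete} for the functions~\eqref{eq:fcover} and~\eqref{eq:fshort}.

\smallskip
\emph{Type I.} For each $\mathcal{A}$, take the inclusion tree of $\mathcal{A}\cup\{X\}$ and attach every point, as a site, to the smallest set containing it. No node is marked. The functions~\eqref{eq:fcover} and~\eqref{eq:fshort} are local, and there are no other constraints.

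\smallskip
\emph{Type II.} Let $\bar r$ be the radius of the long constraints. Suppose first that $\bar r\leq\beta r$. Then we replace $\bar r$ by $r$ and use the programs just described. Since $\bar r/\beta\leq r\leq\bar r$, both~\ref{it:sound} and~\ref{it:complete} hold for the original radii.

Now suppose that $\bar r>\beta r$. Apply Theorem~\ref{thm:trees} to the weights of the long constraints with $\rho=\bar r/2$, so that $s=\bar r/(2\beta_0)$. By Lemma~\ref{lem:laminar}\ref{it:flat}, the sets of each $\mathcal{A}$ are disjoint and have diameter at most $12\gamma r<\bar r/(4\beta_0)=s/2$.

We build one program for each pair of a family $\mathcal{A}$ and an exposure tree $T$ from the two lists. Mark the leaves of $T$. For each $A\in\mathcal{A}$, fix a point $v_A\in A$, attach a node $A$ to the leaf of $T$ that contains $v_A$, and attach the points of $A$ to this node as sites. For a set $C$ of sites, let
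\[
\widehat C=\{v_A:A\in\mathcal{A},\ A\cap C\neq\emptyset\}.
\]
A leaf $F$ of $T$ has $y_C(F)=1$ exactly if it meets $\widehat C$. So $(C,z)$ is a configuration exactly if $z$, restricted to $T$, is valid for $\widehat C$. For long constraints, define
\[
f_\ell(C,z)=\sum_{u\in X}a_\ell(u)\,e_u(\widehat C,z).
\]
This is a sum of terms for the leaves and edges of $T$, and so it is local, as are~\eqref{eq:fcover} and~\eqref{eq:fshort}.

Since $\bar r/\beta\leq s/2$, we have $B(C,\bar r/\beta)\subseteq B(\widehat C,s)$, and Observation~\ref{obs:sound} gives~\ref{it:sound}. For~\ref{it:complete}, take $\mathcal{A}$ and $C=C_Z$ as above, together with the tree and labeling that Theorem~\ref{thm:trees} provides for $\widehat C$. Every point of $\widehat C$ is within distance $s/2\leq\bar r/2$ of $Z$. Hence, for all long constraints,
\[
f_\ell(C,z)\leq a_\ell(B(\widehat C,\bar r/2))\leq a_\ell(B(Z,\bar r)).
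\]
Finally,~\ref{it:small} follows in all cases from the definitions and from $e_u\leq2n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:short}]
Apply Theorem~\ref{thm:reduction} to the characteristic vectors of the color classes. In each program, use Lemma~\ref{lem:dp} to look for a configuration with $|C|\leq k$, with $f_\ell\geq m_\ell$ for the covering constraints, and with $f_\ell\leq m_\ell$ for the packing constraints. By~\ref{it:sound}, any such configuration gives an $(\alpha,\beta)$-solution. By~\ref{it:complete}, one exists whenever there is a $(1,1)$-solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:union}]
Apply Theorem~\ref{thm:trees} with $\gamma=1$. In each tree, mark the leaves and attach every point of $S$, as a site, to the leaf containing it. Use Lemma~\ref{lem:dp} to minimize $\sum_ua(u)e_u(C,z)$ subject to $|C|=k$. The smallest value over all trees is at most $a(B(Z,\rho))$ for every $Z\subseteq S$ of size $k$. By Observation~\ref{obs:sound}, it is at least $a(B(C,\rho/\beta_0))$ for the set $C$ that attains it.
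\end{proof}

\section{The lottery model}\label{sec:lottery}

We follow Anegg et al.~\cite{AAKZ} and separate approximately over the dual of the lottery problem. The dual variables act as one additional covering weight and one additional packing weight. Both are encoded in binary. This causes no difficulty, because they enter the dynamic program only through a single objective.

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Let $(\alpha,\beta)$ be the factors of Theorem~\ref{thm:reduction} for $\gamma+2$ constraints. Consider the following system in $\lambda^+,\lambda^-\in\mathbb{R}_{\geq0}^X$ and $\mu\in\mathbb{R}$:
\begin{align}
\sum_{u\in X}\big(\lambda^+(u)p^+(u)-\lambda^-(u)p^-(u)\big)&\geq\mu+1,\label{eq:dual1}\\
\lambda^+(B(C,\alpha r^+))-\lambda^-(B(C,r^-/\beta))&\leq\mu\qquad\text{for every $(\alpha,\beta)$-solution $C$}.\label{eq:dual2}
\end{align}
We run the ellipsoid method. If a query violates nonnegativity or~\eqref{eq:dual1}, we return that inequality. Otherwise, we apply Theorem~\ref{thm:reduction} to the $\gamma$ given constraints, a covering constraint with weights $\lambda^+$ and radius $r^+$, and a packing constraint with weights $\lambda^-$ and radius $r^-$. Let $f^+$ and $f^-$ be the local functions of the last two. Using Lemma~\ref{lem:dp}, we maximize $f^+-f^-$ over all programs and all configurations that satisfy $|C|\leq k$ and the $\gamma$ bounds $m_\ell$.

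If we find a configuration of value greater than $\mu$, then by Theorem~\ref{thm:reduction}\ref{it:sound} its set $C$ is an $(\alpha,\beta)$-solution whose inequality~\eqref{eq:dual2} is violated. We return this inequality.

If we find none, we report that there is no $(1,1)$-lottery. Indeed, under such a lottery the expectation of $\lambda^+(B(Z,r^+))-\lambda^-(B(Z,r^-))$ would be at least $\mu+1$, by~\eqref{eq:dual1}. Some $(1,1)$-solution $Z$ would reach this value, and Theorem~\ref{thm:reduction}\ref{it:complete} would give a configuration that obeys the bounds and has value at least $\mu+1$.

It remains to treat the case in which every query is answered. By Theorem~\ref{thm:ellipsoid}, we then have a family $\mathcal{H}$ of $\poly(L)$ many $(\alpha,\beta)$-solutions such that the system is infeasible when~\eqref{eq:dual2} is restricted to $\mathcal{H}$. By Farkas' lemma, there is a distribution on $\mathcal{H}$ that satisfies the probability constraints of Definition~\ref{def:fair}. We compute one by solving a linear program with $|\mathcal{H}|$ variables. There are $\poly(L)$ queries, each of encoding length $\poly(L)$, so the algorithm is efficient.
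\end{proof}

\section{Hardness results for Mixed $k$-Center}\label{sec:hardness}

Our two reductions use two and three constraints, respectively, all with positive radii. Every other constraint of the given pattern receives $X_\ell=\emptyset$, $m_\ell=0$, and a radius consistent with the pattern.

\subsection{Type II and Minimum Bisection}

In Minimum Bisection, we are given a graph $G=(V,E)$ with an even number $N$ of vertices. The task is to find $S\subseteq V$ with $|S|=N/2$ that minimizes the number of edges leaving $S$.

\begin{proof}[Proof of Theorem~\ref{thm:bisection}]
Let $b=\beta(N^6)\leq N^3$ and $H=2b|E|+1$. Subdivide every edge of $G$ by $b$ new points, give all resulting edges length $1$, and place $H$ points at the location of each original vertex. Let $d$ be the shortest path distance, truncated at $b+1$. The number of points is $n=HN+b|E|\leq bN^3\leq N^6$.

For all integers $t\in[0,|E|]$ and $m\in[HN/2,\,HN/2+b|E|]$, we run the assumed algorithm with $k=n$ and two constraints whose color class is $X$. The covering constraint has radius $1/(2\alpha(N^6))$ and bound $m$. The packing constraint has radius $b$ and bound $m+bt$.

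Suppose that a bisection $S$ cuts $t$ edges. Let $Z$ consist of the points at the vertices of $S$ and the subdivision points of the edges inside $S$. Then $|B(Z,b)|=|Z|+bt$. So $Z$ is a $(1,1)$-solution for this $t$ and for $m=|Z|$.

Conversely, let $C$ be an $(\alpha(n),\beta(n))$-solution for some $t$ and $m$, and put $U=B(C,0)$. Then $|U|\geq m$ and $|B(U,1)|\leq m+bt$. Let $S\subseteq V$ be the set of vertices whose points lie in $U$. We have
\[
H|S|\leq|U|\leq HN/2+2b|E|
\qquad\text{and}\qquad
H|S|\geq|U|-b|E|\geq HN/2-b|E|.
\]
Since $H>2b|E|$, this forces $|S|=N/2$.

For each edge leaving $S$, walk along its path from $S$ to the first point outside $U$. This point lies in $B(U,1)\setminus U$, a set of size at most $bt<H$. It is therefore a subdivision point, and different edges give different points. Hence at most $bt$ edges leave $S$. The best bisection found over all runs is a $b$-approximation.
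\end{proof}

\subsection{Inapproximability of type III}

A covering constraint and a long packing constraint can force the centers to form whole paths. These paths reach far across the metric, so a third constraint can treat them as the sets of an arbitrary set system.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
A pattern of type III contains a covering constraint $1$ of radius $r$, a long packing constraint $2$, and a long constraint $3$ that is either a covering constraint or a packing constraint with $r_3>r_2$.

Let $S_1,\dots,S_q\subseteq[N]$ and $t\in[q]$. It is NP-hard to decide whether some $t$ of these sets cover $[N]$, as this is Set Cover~\cite{Karp}. It is also NP-hard to decide whether some $t$ of them have a union of size at most a given $h$. Indeed, taking the edges of a graph as the sets and $t=\binom h2$ gives Clique~\cite{Karp}.

Let $K=\lceil(4qN)^{1/\varepsilon}\rceil$ and $M=2K^2+1$. For each $i\in[q]$, create a path with points $(i,1),\dots,(i,NM)$ and edges of length $1$. For each $j\in[N]$, create a \emph{terminal} $j$, and join it to $(i,jM)$ by an edge of length $3K/4$ whenever $j\in S_i$. Let $d$ be the shortest path distance, truncated at $M$. Then $n\leq4qNK^2\leq K^{2+\varepsilon}$, and so $n^{1/2-\varepsilon}\leq K$.

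Distinct paths are at distance at least $3K/2$. Distinct terminals are at distance $M$, because the map that sends $(i,j')$ to $j'$ and terminal $j$ to $jM$ changes along each edge by at most the length of that edge. A path can only be entered through one of its terminals. Hence terminal $j$ is at distance $3K/4$ from path $i$ if $j\in S_i$, and at distance $M$ otherwise.

Let $X_1=X_2$ be the set of path points, and put
\[
k=m_1=m_2=tNM,\qquad r_1=\frac1{2K},\qquad r_2=K.
\]
Every union of $t$ paths has $k$ points and satisfies constraints $1$ and $2$ without relaxation. Conversely, let $C$ be a $(K,K)$-solution. Since $B(C,1/2)=C$, constraint $1$ forces $C\subseteq X_1$ and $|C|=k$. Constraint $2$ then gives $B(C,1)\cap X_1=C$. So $C$ is a union of $t$ paths.

Let $X_3$ be the set of terminals. If $C$ is the union of the paths with indices in $I$, then
\begin{equation}\label{eq:union}
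B(C,R)\cap X_3=\bigcup_{i\in I}S_i\qquad\text{for all }R\in[3K/4,\,2K^2].
\end{equation}
If constraint $3$ is a covering constraint, set $m_3=N$ and choose $r_3\in\{3K/4,K,2K\}$ according to how $r_3$ and $r_2$ compare in the pattern. If it is a packing constraint, set $m_3=h$ and $r_3=K^2$. In both cases, $r_3$ and its relaxation by the factor $K$ lie in the range of~\eqref{eq:union}. A yes-instance of Set Cover or Clique, respectively, therefore gives an instance with a $(1,1)$-solution, and a no-instance gives an instance with no $(K,K)$-solution.
\end{proof}

\section{Conclusion}

For a constant number of constraints, the order of the radii decides how well $k$-Center with covering and packing constraints can be approximated without violations. Type I admits a constant factor. Type II admits a logarithmic factor and is at least as hard as Minimum Bisection. Type III is NP-hard to approximate within $n^{1/2-\varepsilon}$.

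Theorem~\ref{thm:reduction} replaces a solution by one of its subsets. Our algorithms therefore also apply when centers may only be opened in a given set of facilities: it suffices to delete all other sites from the tree programs.

We leave two questions open.
\begin{enumerate}
\item We have not shown that $\beta=\Theta(\log n)$ is necessary for type II. Does every $\beta$-approximation for Minimum Bisection yield an $(O(1),O(\beta))$-approximation for type II with constant $\gamma$?
\item Can the factors in Theorem~\ref{thm:main} be made independent of $\gamma$, and can the algorithm be made deterministic?
\end{enumerate}

\appendix

\section{Technical lemmas}\label{app:technical}

The partition below is a variant of that of C\u{a}linescu, Karloff, and Rabani~\cite{CKR}, analyzed through ratios of ball sizes as in~\cite{FRT,MN}. We add to each radius a small truncated geometric variable, of the kind used by Linial and Saks~\cite{LS}. It smooths the growth of balls, which is what lets us bound the number of parts.

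\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Let $\sigma=\Delta/(8J)$, and let $\xi$ be a random element of $\{0,\dots,J\}$ with $\Pr[\xi\geq j]=2^{-j}$ for $0\leq j\leq J$. Draw $\tau$ once, uniformly from $[\Delta/4,3\Delta/8]$. Then proceed in independent rounds. In each round, draw a uniform point $c\in X$ and a fresh copy of $\xi$, and make the unassigned points of $B_D(c,\tau+\xi\sigma)$, if there are any, a new part.

All radii are at most $\Delta/2$, so the parts have diameter at most $\Delta$. Every point is assigned after $O(n\log n)$ rounds in expectation. The outcome depends on $\tau$ only through its position among polynomially many rational breakpoints, so the partition can be sampled exactly.

Fix $u$ and $\delta$. For $t\geq0$, define the nondecreasing function
\[
G(t)=\sum_{c\in X}\Pr_\xi\big[D(u,c)\leq t+\xi\sigma\big].
\]
Then $1\leq|B_D(u,t)|\leq G(t)\leq|B_D(u,t+\Delta/8)|$. When $t$ increases by $\sigma$, each positive summand at most doubles, and each zero summand becomes at most $2^{-J}\leq1/n$. Hence
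\begin{equation}\label{eq:smooth}
G(t+\sigma)\leq2G(t)+1\leq3G(t).
\end{equation}

Condition on $\tau$, and imagine that the rounds continue forever. The ball of a round meets $B_D(u,\delta)$ with probability at most $G(\tau+\delta)/n$, and contains it with probability at least $G(\tau-\delta)/n$. Count the rounds whose ball meets $B_D(u,\delta)$, up to and including the first whose ball contains it. This count bounds the number of parts meeting $B_D(u,\delta)$, and it is geometrically distributed with mean at most
\[
Y=\frac{G(\tau+\delta)}{G(\tau-\delta)}.
\]
Since $2\delta\leq\sigma$, inequality~\eqref{eq:smooth} gives $1\leq Y\leq3$, and thus $Y\leq1+2\ln Y$. Finally,
\[
\E_\tau[\ln Y]
=\frac8\Delta\left(\int_{3\Delta/8-\delta}^{3\Delta/8+\delta}\ln G(t)\,dt-\int_{\Delta/4-\delta}^{\Delta/4+\delta}\ln G(t)\,dt\right)
\leq\frac{16\,\delta}{\Delta}\ln\frac{|B_D(u,\Delta)|}{|B_D(u,\Delta/8)|}.\qedhere
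\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Let $h=O(\gamma)$ be the number of integer functions. For each node $t$ we compute a table indexed by $y_C(t)$, by $z(t)$, and by a vector in $\{0,\dots,2n^2\}^h$. The vector records the sums of the terms of the integer functions over the proper descendants of $t$. The entry is the largest sum of the objective terms of these descendants, over all choices of sites and labels in the subtree of $t$ that match the index and respect the marks.

The table of a leaf is immediate. At an inner node, we fix $z(t)$ and add the children one at a time. Adding a child $t'$ combines each current entry with each entry for $t'$. We take the maximum of the two $y$-values, add the two vectors and the two objective values, and add the terms of $t'$, which are determined by $y_C(t')$, $z(t')$, and $z(t)$. Once all children are added, we discard the entries with $z(t)<y_C(t)$ if $t$ is marked.

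At the root, we add its own terms and select the best entry that obeys the bounds. Backtracking gives a configuration. Each child costs $n^{O(\gamma)}$ arithmetic operations on numbers of length $\poly(L)$.
\end{proof}

\end{document}
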